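# A COST ANALYSIS OF NEWTON-LIKE METHODS IN THE MAXIMUM NORM: THE RANDOMIZED MATRIX–VECTOR EXPONENT IS 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inverse-free Newton-like method studied by Argyros presupposes an approximate inverse of the derivative. We ask how many products with the derivative and its transpose are needed to replace it, in $\mathbb R^n$ with the maximum norm. Arithmetic is exact and only these products are counted. If the condition number in this norm is at most $\kappa$, a randomized method solves the linearized equation with $\kappa^{2/3}$ products, up to logarithmic factors in $n$, $\kappa$ and the accuracy. The exponent $2/3$ is optimal for $n\ge\kappa^{2/3}$, while deterministic methods need at least a constant times $\kappa$ products for $n\ge\kappa^3$. Some dependence on $n$ is unavoidable for every $\kappa>1$. Under $p$-Hölder continuity of the derivative and a smallness condition on the initial residual, the resulting Newton-like method has order $1+p$.

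**AMS Subject Classification:** 65H10, 65F10, 65F35, 65Y20, 68W20

**Key Words:** Newton-like method, maximum norm, matrix–vector complexity, randomization, Hölder continuity, semilocal convergence

## 1. Introduction

We consider the equation

$$F(x)=0, \tag{1.1}$$

where $F$ is a differentiable map from a convex set $\mathcal D\subseteq\mathbb R^n$ into $\mathbb R^n$. Throughout, $\|\cdot\|$ denotes the maximum norm or the matrix norm it induces, the largest absolute row sum.

Following Jerome [14], Argyros [3] studied in Banach space the iteration

$$x_{k+1}=x_k-G(x_k)F(x_k), \tag{1.2}$$

where $G$ is bounded and $\|F'(x)G(x)-I\|\le b\|F(x)\|^q$. He obtained order $1+p$ when $F'$ is $p$-Hölder continuous and $q\ge p$. No inverse is computed in (1.2), but $G$ has to be supplied. Methods of Newton–Moser type [11] likewise need an approximate inverse to start. If one can only multiply vectors by $F'(x)$ and its transpose, as with automatic differentiation, one is led to the inexact Newton method [7],

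$$x_{k+1}=x_k+s_k,\qquad \|F'(x_k)s_k+F(x_k)\|\le\varepsilon_k\|F(x_k)\|. \tag{1.3}$$

The question is how many multiplications a step requires.

Call an $n\times n$ matrix $A$ *$\kappa$-admissible* if $\|A\|\le1$ and $\|A^{-1}\|\le\kappa$. A method knows $n$, $\kappa$ and a vector $y$. It learns about $A$ only through *products* $Au$ or $A^Tu$, with adaptively chosen $u$. Arithmetic is exact, and no other work is counted. Let $T_{\rm ran}(n,\kappa)$ be the least number of products with which a randomized method can find $x$ such that $\|Ax-y\|\le\frac12\|y\|$, with probability at least $2/3$, for every admissible $A$ and every $y$. Define $T_{\rm det}(n,\kappa)$ in the same way for deterministic methods.

The Euclidean version of this problem is settled. Conjugate gradients on the normal equations reach accuracy $\varepsilon$ with $O(\kappa\log(1/\varepsilon))$ products. Dereziński, Epperly and Meyer [8] proved that in large dimension no method does better, even with randomization; see also [18], [19]. The condition numbers in the two norms can differ by a factor of order $n$ in either direction, so these results do not decide our problem. In the maximum norm, the best earlier dependence on $\kappa$ known to us is also linear. It follows from Sherman's method [20], which in addition multiplies by the matrix of absolute values of $A$.

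We prove that, with absolute constants $c_0,C>0$ and for all sufficiently large $\kappa$,

$$\frac{c_0\,\kappa^{2/3}}{\log^{4/3}\kappa}\le T_{\rm ran}(n,\kappa)\le C\kappa^{2/3}\log^6(2n\kappa)\qquad(n\ge\kappa^{2/3}), \tag{1.4}$$

$$T_{\rm det}(n,\kappa)\ge c_0\,\kappa\qquad(n\ge\kappa^3). \tag{1.5}$$

No symmetry, sparsity or sign pattern is assumed. Thus, when $n\ge\kappa^3$ is polynomial in $\kappa$, randomization saves a power of the condition number, which it cannot do in the Euclidean norm. Section 2 proves the upper bound and applies it to (1.3). Section 3 proves the lower bounds and shows that the dimension cannot be removed from (1.4).

## 2. Cost and Convergence Analysis of Method (1.3)

We write $\|\cdot\|_1$ for the sum norm of a vector, $\|\cdot\|_2$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm, with inner product $\langle\cdot,\cdot\rangle$. The matrix $|B|$ has entries $|B_{ij}|$. Inequalities and minima of vectors are entrywise, $\preceq$ is the semidefinite order, and $\|u\|_Z^2=u^TZu$. Constants in $O(\cdot)$ are absolute.

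The main result concerns the linear equation solved in one step of (1.3).

**Theorem 2.1.** *Assume: $A$ is $\kappa$-admissible, $0<\delta\le1/2$, and $\ell$ is the least even integer such that*

$$2^\ell\ge 8n\kappa/\delta. \tag{2.1}$$

*Then there is a randomized set-up which uses $O(\kappa^{2/3}\ell^6)$ products and succeeds with probability at least $1-\delta$. After a successful set-up, for every $y\in\mathbb R^n$ and $\varepsilon\in(0,1)$, a vector $x$ with $\|Ax-y\|\le\varepsilon\|y\|$ is found with*

$$O\big(\kappa^{2/3}(\ell+\log(1/\varepsilon))\big) \tag{2.2}$$

*further products.*

The plan is to scale the rows and columns of $A$ so that the scaled matrix $M$ satisfies $\||M|\|_2\le1$ and has Euclidean condition number not much larger than $\kappa$. Such a matrix can be learned to spectral accuracy $\eta$ with about $\eta^{-2}$ products. Using the learned matrix as a preconditioner leaves about $\kappa\eta$ iterations. The two costs balance at $\kappa^{2/3}$. The scaling depends on $A^{-1}$, and it must be found within the same budget.

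Put

$$\sigma=125\,\kappa\sqrt\ell,\qquad \eta=\kappa^{-1/3}\ell^{-1/2}. \tag{2.3}$$

By (2.1), $\ell\ge4$, $\ell^2\le2^\ell$, $(2n)^{1/\ell}\le2$ and $2^{-\ell}\le\eta\le1$. Every random sample below is drawn afresh. All loops have prescribed lengths, so the bounds on cost hold even if a random estimate fails. We need four lemmas, of which the first is standard.

**Lemma 2.2.** *Each of the following holds except with probability $2^{-10\ell}$.*

*(a) Let $X,Y$ be square matrices of order $m\le2n$, with rows $X_i,Y_j$, and let $0<\theta\le1/2$. Let $\Xi$ be an $m\times k$ matrix of independent random signs divided by $\sqrt k$, where $k=\lceil C\ell/\theta^2\rceil$ and $C$ is a large absolute constant. Then*

$$\big|(X\Xi\Xi^TY^T-XY^T)_{ij}\big|\le\theta\|X_i\|_2\|Y_j\|_2\quad\text{for all } i,j. \tag{2.4}$$

*(b) Given a positive vector $w$, $O(\ell)$ products yield a positive vector $\hat d(w)$ such that*

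$$|A|^Tw\le\hat d(w),\qquad\|\hat d(w)\|_1\le3\|w\|_1. \tag{2.5}$$

*Proof.* (a) For a fixed vector $z$, the inequality $\big|\|\Xi^Tz\|_2^2-\|z\|_2^2\big|\le\theta\|z\|_2^2$ fails with probability at most $2e^{-k\theta^2/12}$ [1]. Apply it to the sums and differences of the normalized nonzero rows, take a union bound, and polarize.

(b) We use Indyk's estimator [12]. If $z$ has independent standard Cauchy entries, then $(A^T\operatorname{diag}(w)z)_j$ is distributed as $(|A|^Tw)_j$ times a standard Cauchy variable, whose modulus has median $1$. By Hoeffding's inequality, the median of the moduli of $O(\ell)$ samples is within a factor $\sqrt2$ of $(|A|^Tw)_j$ for every $j$, with the required probability. Multiply these medians by $\sqrt2$ and add $\|w\|_1/n$. Since $\||A|^Tw\|_1\le\|w\|_1$, we obtain (2.5). □

**Lemma 2.3.** *Let $M$ be an $n\times n$ matrix with $\||M|\|_2\le1$. Then $O(\ell^3\eta^{-2})$ products with $M$ and $M^T$ yield, except with probability $2^{-6\ell}$, an explicit matrix $\widetilde M$ such that $\|M-\widetilde M\|_2\le\eta$.*

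*Proof.* Let $\mathcal K$ be the compact convex set of symmetric matrices $B$ of order $2n$ with $\||B|\|_2\le1$. It contains

$$S=\begin{pmatrix}0&M\\M^T&0\end{pmatrix}.$$

For symmetric $R$ let $\|R\|_{(\ell)}=(\operatorname{tr}R^\ell)^{1/\ell}$, so that $\|R\|_2\le\|R\|_{(\ell)}\le2\|R\|_2$. The inequality of Ball, Carlen and Lieb [5] gives

$$\tfrac12\big(\|R+H\|_{(\ell)}^2+\|R-H\|_{(\ell)}^2\big)\le\|R\|_{(\ell)}^2+(\ell-1)\|H\|_{(\ell)}^2.$$

Hence $t\mapsto\|R+tH\|_{(\ell)}^2-\ell t^2\|H\|_{(\ell)}^2$ is concave, and so

$$\|R+H\|_{(\ell)}^2\le\|R\|_{(\ell)}^2+2\|R\|_{(\ell)}^{2-\ell}\langle R^{\ell-1},H\rangle+\ell\|H\|_{(\ell)}^2. \tag{2.6}$$

The middle term is read as zero when $R=0$.

Suppose that we know $B_0\in\mathcal K$ with $\|S-B_0\|_2\le\lambda\le1$. We show how to halve $\lambda$. The known convex set

$$\mathcal C=\{B\in\mathcal K:\|B-B_0\|_2\le\lambda\}$$

contains $S$. Put $\theta=\lambda/16$ and $\gamma=1/(256\ell)$. Starting from $B=B_0$, repeat the following Frank–Wolfe step [9]. With $R=B-S$ and $\Xi$ as in Lemma 2.2(a), compute

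$$\widehat P=(R^{\ell/2}\Xi)(R^{\ell/2-1}\Xi)^T.$$

This takes $O(\ell^2\lambda^{-2})$ products. Let $B'$ minimize $\langle\widehat P,\cdot\rangle$ on $\mathcal C$, and replace $B$ by $B+\gamma(B'-B)\in\mathcal C$.

Write $\rho=\|R\|_{(\ell)}$. By (2.4), simultaneously for all $Q\in\mathcal K$,

$$|\langle\widehat P-R^{\ell-1},Q\rangle|\le\theta\,\||Q|\|_2\,\|R^{\ell/2}\|_F\,\|R^{\ell/2-1}\|_F\le2\theta\rho^{\ell-1}. \tag{2.7}$$

Here we used $\operatorname{tr}R^{\ell-2}\le(2n)^{2/\ell}\rho^{\ell-2}$. Since $\langle\widehat P,B'-S\rangle\le0$, applying (2.7) to $B'$ and to $S$ gives

$$\langle R^{\ell-1},B'-B\rangle=\langle R^{\ell-1},B'-S\rangle-\rho^\ell\le(4\theta-\rho)\rho^{\ell-1}.$$

Also $\|B'-B\|_{(\ell)}\le4\lambda$. By (2.6) and $8\theta\rho\le\rho^2+16\theta^2$, the new error $\rho_+$ satisfies

$$\rho_+^2\le\rho^2-2\gamma\rho(\rho-4\theta)+16\ell\gamma^2\lambda^2\le(1-\gamma)\rho^2+\gamma\lambda^2/8.$$

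Initially $\rho^2\le4\lambda^2$. After $4/\gamma=1024\ell$ steps we have $\rho^2\le(4e^{-4}+1/8)\lambda^2<\lambda^2/4$, so $\|S-B\|_2\le\lambda/2$.

Begin with $B_0=0$ and $\lambda=1$, halve until $\lambda\le\eta$, and take for $\widetilde M$ the upper right block of the result. The costs $O(\ell^3\lambda^{-2})$ of the halvings form a geometric series. Lemma 2.2 is used at most $1024\ell^2\le2^{4\ell}$ times, which gives the probability bound. □

**Lemma 2.4.** *Assume that $\widetilde M$ and $\Lambda\succeq0$ are known, that $\|M-\widetilde M\|_2\le\eta$, and that $Z=\sigma^2MM^T+\Lambda\succeq I/8$. Then for every $v$ and $\xi\in(0,1)$, $O(\kappa^{2/3}\log(2/\xi))$ products with $M$ and $M^T$ yield $u$ such that*

$$\|u-Z^{-1}v\|_Z\le\xi\|Z^{-1}v\|_Z. \tag{2.8}$$

*Proof.* The matrix $\widetilde Z=\sigma^2\widetilde M\widetilde M^T+\Lambda+\sigma^2\eta^2I$ is known. Since $\|M^Tz\|_2$ and $\|\widetilde M^Tz\|_2$ differ by at most $\eta\|z\|_2$,

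$$\tfrac12Z\preceq\widetilde Z\preceq2Z+3\sigma^2\eta^2I\preceq(2+24\sigma^2\eta^2)Z.$$

Put $\chi=4+48\sigma^2\eta^2=O(\kappa^{4/3})$. Conjugate gradients with preconditioner $\widetilde Z$, started at zero, reduce the $Z$-norm of the error by the factor $2\big((\sqrt\chi-1)/(\sqrt\chi+1)\big)^j$ in $j$ iterations [10]. Each iteration uses two products. □

For positive vectors $w,d$ we now write

$$W=\operatorname{diag}(w),\qquad D=\operatorname{diag}(d),\qquad M=W^{1/2}AD^{-1/2}.$$

A product with $M$ or $M^T$ costs one product with $A$ or $A^T$. Since $\|A\|\le1$, the Cauchy–Schwarz inequality gives

$$\sum_iw_i\Big(\sum_j|A_{ij}|z_j\Big)^2\le\sum_j(|A|^Tw)_jz_j^2.$$

Therefore

$$|A|^Tw\le d\quad\Longrightarrow\quad\|M\|_2\le\||M|\|_2\le1. \tag{2.9}$$

**Lemma 2.5.** *With $O(\kappa^{2/3}\ell^6)$ products one finds, except with probability $2^{-4\ell}$, positive vectors $w,d$ such that*

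$$|A|^Tw\le d,\qquad\min_iw_i\ge1,\qquad\|w\|_1\le4^\ell,\qquad\sigma^2MM^T\succeq I/8. \tag{2.10}$$

*Proof.* We add a regularizing term and remove it gradually. Let $\Gamma=2^{1/\ell}$. At stage $t=0,1,\dots,2\ell^2$ we have vectors $w,d$, and we put

$$\tau=\Gamma^{-t},\qquad s=n\Big(1+\frac1{4\ell}\Big)^t,\qquad H=\sigma^2AD^{-1}A^T+\tau I,$$

$$Z=W^{1/2}HW^{1/2}=\sigma^2MM^T+\tau W,\qquad N=Z^{-1}.$$

We shall maintain

$$|A|^Tw\le d,\qquad\|d\|_1\le3\|w\|_1, \tag{2.11}$$

$$\min_iw_i\ge1,\qquad\|w\|_1\le n\Gamma^{t/2}, \tag{2.12}$$

$$\operatorname{tr}N^\ell\le s. \tag{2.13}$$

For $t=0$ take $w=(1,\dots,1)$ and $d=\hat d(w)$. Then $N\preceq I$, and all three conditions hold. At any stage, (2.13) implies

$$\|N\|_2\le n^{1/\ell}e^{1/2}\le4. \tag{2.14}$$

Suppose that the conditions hold at a stage $t<2\ell^2$.

*Selection of rows.* Put

$$\nu_i=(N^\ell)_{ii},\qquad\pi_i=\frac{w_i}{\|w\|_1},\qquad h_i=\Big(\frac{s\pi_i}{36\ell}\Big)^{1/2}.$$

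By (2.12), $s\pi_i\ge2^{-\ell}$, so $h_i\ge2^{-2\ell}$. Draw $\Xi$ as in Lemma 2.2(a) with $\theta=1/2$. The Euclidean norm of row $i$ of $N^{\ell/2}\Xi$ then lies between $\frac12\sqrt{\nu_i}$ and $2\sqrt{\nu_i}$.

By (2.9), Lemma 2.3 supplies $\widetilde M$. By (2.14), Lemma 2.4 then computes $Nv$ with Euclidean error at most $4\xi\|v\|_2$. Apply it $\ell/2$ times in succession to each column of $\Xi$, with $\xi=2^{-6\ell}$. Since $\|\Xi\|_F=\sqrt n$, the result differs from $N^{\ell/2}\Xi$ in Frobenius norm by at most

$$4^{\ell/2}\big((1+\xi)^{\ell/2}-1\big)\sqrt n\le2^{-4\ell}\le\tfrac12\min_ih_i.$$

Let $J$ be the set of those $i$ for which the computed row has Euclidean norm greater than $h_i$. Then $\sqrt{\nu_i}\ge h_i/4$ on $J$, and $\sqrt{\nu_i}\le3h_i$ off $J$. That is,

$$\nu_i\ge\frac{s\pi_i}{576\ell}\quad(i\in J),\qquad\nu_i\le\frac{s\pi_i}{4\ell}\quad(i\notin J). \tag{2.15}$$

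Define the next stage, marked by primes, by

$$w_i'=\Gamma w_i\ \ (i\in J),\qquad w_i'=w_i\ \ (i\notin J),\qquad d'=\min\big(\Gamma d,\hat d(w')\big).$$

Condition (2.11) persists by (2.5) and $w'\le\Gamma w$.

*Verification of (2.13).* Since $d'\le\Gamma d$ and $\tau'=\tau/\Gamma$, we have $H'\succeq H/\Gamma$. Thus $N'\preceq E^{1/2}NE^{1/2}$, where $E$ is diagonal with entries $1$ on $J$ and $\Gamma$ off $J$. The Lieb–Thirring inequality [17] states that $\operatorname{tr}(E^{1/2}NE^{1/2})^\ell\le\operatorname{tr}(E^\ell N^\ell)$ for positive semidefinite $E$ and $N$. Using monotonicity of eigenvalues, $\Gamma^\ell=2$ and (2.15), we get

$$\operatorname{tr}(N')^\ell\le\operatorname{tr}N^\ell+\sum_{i\notin J}\nu_i\le s\Big(1+\frac1{4\ell}\Big)=s'.$$

*Verification of (2.12).* This is where the bound on $A^{-1}$ enters. Consider the positive vector $g=\kappa\sigma^{-2}|A^{-1}|^Td$, which the method need not know. By (2.11),

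$$\|g\|_1\le3\kappa^2\sigma^{-2}\|w\|_1.$$

The Cauchy–Schwarz inequality, applied to each row of $A^{-1}$, gives

$$H^{-1}\preceq\sigma^{-2}A^{-T}DA^{-1}\preceq\operatorname{diag}(g).$$

Hence $Z\succeq\operatorname{diag}(w_i/g_i)$, and

$$\sum_i\frac{\nu_iw_i}{g_i}\le\operatorname{tr}(N^\ell Z)=\operatorname{tr}N^{\ell-1}\le n^{1/\ell}s^{1-1/\ell}\le s.$$

Together with (2.15) and (2.3), this yields

$$\Big(\sum_{i\in J}\pi_i\Big)^2\le\|g\|_1\sum_{i\in J}\frac{\pi_i^2}{g_i}\le\frac{576\ell\,\|g\|_1}{s\|w\|_1}\sum_i\frac{\nu_iw_i}{g_i}\le\frac{1728\,\ell\kappa^2}{\sigma^2}<\frac19.$$

So $\|w'\|_1\le\big(1+(\Gamma-1)/3\big)\|w\|_1\le\Gamma^{1/2}\|w\|_1$. Also $w'\ge w$. The induction is complete.

At the last stage, (2.12) gives $\|w\|_1\le n2^\ell\le4^\ell$ and $\tau\|w\|_1\le n2^{-\ell}\le1/8$. Since $Z\succeq I/4$, we obtain (2.10).

Each stage uses Lemma 2.3 once, at cost $O(\kappa^{2/3}\ell^4)$. It uses Lemma 2.4 $O(\ell^2)$ times, at cost $O(\kappa^{2/3}\ell)$ each, and each part of Lemma 2.2 once. Summing the costs and failure probabilities over the stages finishes the proof. □

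*Proof of Theorem 2.1.* The set-up consists of Lemma 2.5, followed by Lemma 2.3 for the final matrix $M$. It fails with probability at most $2^{-4\ell}+2^{-6\ell}\le\delta$.

Given $y$, apply Lemma 2.4 with $\Lambda=0$ and $v=W^{1/2}y$, and return $x=\sigma^2D^{-1/2}M^Tu$. Then $W^{1/2}(Ax-y)=Zu-v$, where $I/8\preceq Z\preceq\sigma^2I$. By (2.8) and (2.10),

$$\|Ax-y\|\le\|Zu-v\|_2\le\sqrt8\,\sigma\xi\|v\|_2\le\sqrt8\,\sigma2^\ell\xi\|y\|.$$

Choose $\xi=\varepsilon/(\sqrt8\,\sigma2^\ell)$. Since $\log\sigma=O(\ell)$, the cost is (2.2). □

Taking $\delta=1/3$ and $\varepsilon=1/2$ gives the upper bound in (1.4).

**Remark 2.6.** (a) Karmarkar, O'Carroll and Sidford [16] balance the learning of a model against iteration with it, and so solve simplex–simplex and Euclidean ball–simplex games with about $\varepsilon^{-2/3}$ products. Our balance is of the same kind. Their method is deterministic and relies on a Frobenius norm bound that is unavailable here. By (1.5), no deterministic method can replace ours.

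(b) Random sketches of matrix functions are a familiar tool in semidefinite programming [4]. Jambulapati et al. [13] use them, together with a decreasing regularization, to recover diagonal and Laplacian preconditioners. That work is the closest precedent for Lemmas 2.3 and 2.5. Inequalities of Lieb–Thirring type were used to analyse multiplicative updates in [2]. The mere existence of a good scaling is a change of density in the spirit of Johnson and Jones [15].

(c) Between products, the method solves convex programs and linear systems with explicitly known data. We make no claim about the arithmetic cost of these, and we have not optimized the power of $\ell$.

We turn to the semilocal convergence of method (1.3).

**Theorem 2.7.** *Assume: for some $p\in(0,1]$ and all $x,z\in\mathcal D$,*

$$\|F'(x)-F'(z)\|\le a\|x-z\|^p,\qquad\|F'(x)\|\le L,\qquad\|F'(x)^{-1}\|\le c, \tag{2.16}$$

*with known constants; the point $x_0\in\mathcal D$, with $\rho_0=\|F(x_0)\|>0$, and the number $b\in(0,1)$ satisfy*

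$$\alpha:=\Big(b+\frac{a\,[(1+b)c]^{1+p}}{1+p}\,\rho_0^p\Big)^{1/p}<1; \tag{2.17}$$

*and $\mathcal D$ contains the closed ball $\overline U(x_0,r)$, where $r=(1+b)c\rho_0/(1-\alpha^p)$.*

*Put $\kappa=Lc$, $\rho_k=\rho_0\alpha^{(1+p)^k-1}$ and $\varepsilon_k=b(\rho_k/\rho_0)^p$. Given $0<\delta\le1/2$, compute $s_k$ by Theorem 2.1 with failure probability $\delta/((k+1)(k+2))$.*

*Then, with probability at least $1-\delta$, the sequence (1.3) stays in $\overline U(x_0,r)$ and converges to a solution $x^*$ of (1.1), with*

$$\|F(x_k)\|\le\rho_k,\qquad\|x_k-x^*\|\le r\,\alpha^{(1+p)^k-1}\qquad(k\ge0). \tag{2.18}$$

*The first $k\ge1$ steps use $k$ values of $F$ and*

$$O\Big(\kappa^{2/3}\Big[k\log^6\frac{2n\kappa k}\delta+k\log\frac1b+\log\frac{\rho_0}{\rho_k}\Big]\Big) \tag{2.19}$$

*products with derivatives of $F$ or their transposes.*

*Proof.* For $x_k\in\mathcal D$ the matrix $F'(x_k)/L$ is $\kappa$-admissible. The failure probabilities sum to $\delta$, and we argue on the event that no set-up fails. The induction is the one used in [3].

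Suppose that $\|F(x_k)\|\le\rho_k$ and $\|x_k-x_0\|\le(1+b)c\sum_{j<k}\rho_j$. By (1.3) and (2.16), $\|s_k\|\le(1+b)c\rho_k$. Since $\rho_{j+1}\le\alpha^p\rho_j$, it follows that $x_{k+1}\in\overline U(x_0,r)$. Taylor's formula gives

$$\|F(x_{k+1})\|\le\varepsilon_k\rho_k+\frac a{1+p}\|s_k\|^{1+p}\le\alpha^p\rho_k(\rho_k/\rho_0)^p=\rho_{k+1}.$$

Summing the bounds on the steps proves convergence and (2.18). By continuity, $F(x^*)=0$. Finally,

$$\sum_{j<k}\log\frac1{\varepsilon_j}\le k\log\frac1b+p\sum_{j<k}(1+p)^j\log\frac1\alpha=k\log\frac1b+\log\frac{\rho_0}{\rho_k},$$

and Theorem 2.1 gives (2.19). □

**Remark 2.8.** In $\mathbb R^n$, the hypotheses of [3] imply $\|F'(x)^{-1}\|\le2\|G(x)\|$ wherever $\|F'(x)G(x)-I\|\le1/2$. Theorem 2.7 uses such a bound, together with one on $F'$, and needs no access to $G$. As $b\to0$, condition (2.17) becomes condition (2.4) of [3] for an exact inverse.

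## 3. Optimality of the Cost of Method (1.3)

For $F(x)=Ax-y$, a value of $F$ amounts to one product. The bounds below therefore apply to every method for (1.1) that uses values of $F$ and products with its derivative or the transpose, provided both are counted. Methods are assumed measurable, and on inadmissible inputs they are stopped when their budget is spent.

We use three elementary facts.

First, $T_{\rm ran}$ and $T_{\rm det}$ are nondecreasing in $n$, since $A$ can be extended by an identity block.

Second, a method can be restarted on its residual, which one more product computes. So $j(T_{\rm det}+1)$ products reduce the residual by the factor $2^{-j}$. In the randomized case we discard unsuccessful runs. By Markov's inequality, $5j(T_{\rm ran}+1)$ products achieve the same reduction with probability at least $2/3$.

Third, suppose that a deterministic method is run on a random matrix that has a density. Given the answers, the conditional law of the matrix is the normalized restriction of that density to the affine space of matrices agreeing with them. This follows by induction, because each query is determined by the earlier answers and its own answer is linear in the matrix.

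**Theorem 3.1.** *There are absolute constants $c_0,\kappa_0>0$ such that, for $\kappa\ge\kappa_0$:*

*(a) $T_{\rm ran}(n,\kappa)\ge c_0\kappa^{2/3}/\log^{4/3}\kappa$ if $n\ge\kappa^{2/3}$;*

*(b) $T_{\rm det}(n,\kappa)\ge c_0\kappa$ if $n\ge\kappa^3$.*

*Proof.* (a) Let $A\in\mathbb R^{m\times m}$ and $y\in\mathbb R^m$ have independent standard Gaussian entries. We first show that the output $x$ of any method using at most $m-2$ products satisfies

$$\Pr\big(\|Ax-y\|_2\le\varepsilon\big)\le m^{3/2}\varepsilon\qquad(\varepsilon>0). \tag{3.1}$$

The argument adapts the hidden block of Braverman, Hazan, Simchowitz and Woodworth [6].

Let $\gamma$ be a standard Gaussian variable, let $\psi(t)=\Pr(|\gamma|\le t)\le t$, and write $s_{\min}$ for the least singular value. A column of the inverse of a square Gaussian matrix has Euclidean norm distributed as $1/|\gamma|$, since this norm is the reciprocal of the distance from one row to the span of the others. So a Gaussian matrix of any order $k\ge1$ satisfies

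$$\psi(\beta)\le\Pr(s_{\min}\le\beta)\le k\,\psi(\beta\sqrt k). \tag{3.2}$$

Fix the random choices of the method. Let it also compute $Ax$, and let it follow every product $Au$ by the product $A^T(Au)$. Let $U$ and $V$ be the spans of the vectors multiplied by $A$ and by $A^T$ respectively. Then $AU\subseteq V$ and $k:=\dim V^\perp\ge1$. Write $\Pi$ for orthogonal projections. Given $y$ and all the answers, $A'=\Pi_{V^\perp}A|_{U^\perp}$ is a standard Gaussian map from $U^\perp$ to $V^\perp$.

The space $X=(A^TV)^\perp$ is determined by the answers and has dimension $k$ almost surely. For $z\in X$ we have $Az\in V^\perp$, and hence $Az=A'\Pi_{U^\perp}z$. In particular $\Pi_{U^\perp}$ is injective on $X$. As it is a contraction, $s_{\min}(A)$ is at most the least singular value of the restriction of $A'$ to $\Pi_{U^\perp}X$. This restriction is a Gaussian matrix of order $k$. By (3.2), the conditional probability that $s_{\min}(A)\le\beta$ is at least $\psi(\beta)$.

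The event $\mathcal E_R=\{\|Ax-y\|_2\le\varepsilon,\ \|x\|_2\le R\}$ is determined by $y$ and the answers. Let $v$ be a unit left singular vector belonging to $s_{\min}(A)$; it is independent of $y$. If $\mathcal E_R$ occurs and $s_{\min}(A)\le\beta$, then $|v^Ty|\le\varepsilon+\beta R$. Therefore

$$\Pr(\mathcal E_R)\,\psi(\beta)\le m\,\psi(\beta\sqrt m)\,\psi(\varepsilon+\beta R).$$

Divide by $\psi(\beta)$, let $\beta\to0$, and then let $R\to\infty$. This proves (3.1).

Next we estimate the condition number. Each absolute row sum of $A$ has mean $m\sqrt{2/\pi}$, so Gaussian concentration gives $\Pr(\|A\|\le m)\to1$. Put $B=A^{-1}$. Given $B$, the Paley–Zygmund inequality shows that $\|By\|_2^2\ge\frac12\|B\|_F^2$ with probability at least $1/12$. By rotation invariance, $\|By\|_2$ is distributed as $\|y\|_2/|\gamma|$, with $\gamma$ independent of $y$. Hence

$$\Pr\big(\|B\|_F>t\sqrt m\big)\le12\sqrt2/t.$$

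Moreover, $B$ has the same law as $QB$, where $Q$ is an independent uniformly distributed orthogonal matrix. On the unit sphere, the function $z\mapsto\|B^Tz\|_2$ has mean at most $\|B\|_F/\sqrt m$ and Lipschitz constant at most $\|B\|_F$. By concentration on the sphere, all rows of $QB$ have Euclidean norm $O(\|B\|_F\sqrt{\log m/m})$, with probability tending to $1$. Consequently, for large $m$ and an absolute constant $C_1$, the matrix $A/m$ is $C_1m^{3/2}\sqrt{\log m}$-admissible with probability at least $1/2$.

Let $m$ be the largest integer with $C_1m^{3/2}\sqrt{\log m}\le\kappa$. For large $\kappa$ we have $m\le n$, and $m$ is of order $\kappa^{2/3}/\log^{1/3}\kappa$. Restart an optimal method with $j=\lceil4\log_2m\rceil$. Since $\Pr(\|y\|\le\sqrt m)\to1$, we obtain $\|Ax-y\|_2\le m^{-3}$ with probability at least $1/4$. By (3.1), this forces

$$5j\big(T_{\rm ran}(m,\kappa)+1\big)>m-2,$$

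and (a) follows.

(b) We use a resisting oracle in the manner of [18]. Let $T=\lceil\kappa\ln\kappa\rceil$, $k=T+2$ and $\rho=1-6/\kappa$. Divide $2k^2\le n$ coordinates into $k$ blocks of size $2k$. We shall choose a vector $u_t$ supported in block $t$, with $\|u_t\|=1$ and with at least $k$ entries equal to $\pm1$. Put $v_t=u_t/\|u_t\|_2^2$, so that $\|v_t\|_1\le2$, and let

$$B=I-\rho\sum_{t<k}u_{t+1}v_t^T.\qquad\text{Then}\qquad B^{-1}=I+\sum_{s<t}\rho^{t-s}u_tv_s^T.$$

We have $\|B\|\le3$ and $\|B^{-1}\|\le2/(1-\rho)=\kappa/3$. So $B/3$ is $\kappa$-admissible, and we may work with $B$.

Let $y=u_1$ be the indicator of the first block. Suppose that a deterministic method makes the queries $z_1,\dots,z_T$ and outputs $z_{T+1}$. On receiving $z_j$, choose $u_{j+1}$ as an extreme point of the section of the unit cube of block $j+1$ orthogonal to $z_1,\dots,z_j$. At most $j<k$ of its entries in that block differ from $\pm1$. All later vectors $u_t$ will also be orthogonal to $z_j$. Thus $Bz_j$ and $B^Tz_j$ are already determined, and the query can be answered.

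The vector $f=\sum_{t\le k}\rho^{k-t}v_t$ satisfies $B^Tf=v_k$ and $\|f\|_1\le\kappa/3$. Since $v_k^Tz_{T+1}=0$,

$$\|Bz_{T+1}-y\|\ge\frac{f^Ty}{\|f\|_1}\ge\frac3\kappa\,\rho^{T+1}\ge\kappa^{-8}$$

for large $\kappa$. Restarting shows that $\lceil9\log_2\kappa\rceil\big(T_{\rm det}(n,\kappa)+1\big)>T$, which proves (b). □

The last theorem shows that the dimension matters even for matrices that are almost isometries.

**Theorem 3.2.** *For every $\kappa>1$, $T_{\rm ran}(n,\kappa)\to\infty$ as $n\to\infty$.*

*Proof.* Fix $T$. Choose $0<\zeta\le1/16$ with $(1+2\zeta)/(1-2\zeta)\le\kappa$, and an integer $K\ge3^T/\zeta$. Let $m=2K^T$, and let $y\in\{\pm1\}^m$ have sum zero. Call a set of rows *balanced* if $y$ has sum zero on it.

*An adversary for $T$ queries.* The adversary keeps a balanced set $\mathcal I$ of rows, a set $\mathcal J$ of columns of the same size, and a bijection between their complements. Let $\mathcal P$ be the set of permutation matrices extending this bijection. After $t$ queries it also keeps, for each $P\in\mathcal P$, a matrix $A_P$ that agrees with all its answers and satisfies

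$$\|A_P-P\|\le\zeta_t:=(3^t-1)/K. \tag{3.3}$$

Initially $\mathcal I$ and $\mathcal J$ contain all indices, and $A_P=P$.

Suppose that $Au$ is requested, and let $U$ be the span of the earlier queries to $A$. If $u\in U$, the answer is forced. Otherwise, subtracting a vector of $U$ and rescaling, we may assume $\|u\|=\operatorname{dist}(u,U)=1$. Choose $\phi\perp U$ with $\|\phi\|_1=\phi^Tu=1$. Shrink $\mathcal J$ by the factor $K$ to a set on which $u$ varies by at most $2/K$. Shrink $\mathcal I$ to a balanced set of the same size, and extend the bijection. Now $\|(P'-P)u\|\le2/K$ for all $P,P'\in\mathcal P$. Fix one $P'$, answer $A_{P'}u$, and replace each $A_P$ by

$$A_P+(A_{P'}-A_P)u\phi^T.$$

This matrix agrees with the new answer and with all earlier answers, for both $A$ and $A^T$. Its distance from $P$ is at most $3\zeta_t+2/K=\zeta_{t+1}$.

A request for $A^Tf$ is treated dually. Normalize $f$ in the sum norm modulo the earlier queries to $A^T$, and choose $\phi$ orthogonal to them with $\|\phi\|=\phi^Tf=1$. Split $\mathcal I$ into $K$ balanced parts of equal size, and keep one on which $f$ has sum norm at most $1/K$. Shrink $\mathcal J$ accordingly. Then $\|(P'-P)^Tf\|_1\le2/K$, and the correction $\phi f^T(A_{P'}-A_P)$ again preserves (3.3).

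After $T$ queries, $|\mathcal I|\ge2$. For any output $x$, pick $j\in\mathcal J$, then $i\in\mathcal I$ with $y_ix_j\le0$, and then $P\in\mathcal P$ with $P_{ij}=1$. Thus $\|Px-y\|\ge1$, and consequently

$$\|Xx-y\|>1/2\qquad\text{whenever }\|X-P\|\le2\zeta. \tag{3.4}$$

Indeed, otherwise $\|x\|<2$ and $\|Px-y\|\le3/4$.

*Passage to randomized methods.* Let $\mathcal O$ be the set of matrices within distance $2\zeta$ of some permutation matrix of order $m$. Let $A$ be block diagonal, with $k$ independent blocks uniformly distributed in $\mathcal O$, and repeat $y$ in each block. Then $A/(1+2\zeta)$ is $\kappa$-admissible. Fix the random choices of a method that makes $T$ products. Given the answers at any time, the blocks are independent, and each is uniform on an affine section of $\mathcal O$.

For the analysis only, feed each block's part of the queries to its own copy of the adversary. Put $\omega=\zeta/((T+1)\sqrt m)$. The matrices agreeing with the true answers for a block, and those agreeing with its adversary's answers, form two parallel affine spaces. Call the block *close* at time $t$ if their Frobenius distance is at most $t\omega$. All blocks are close at time $0$.

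Consider a block that is close at time $t\le T$. If $t<T$, take a matrix $A_P$ that the adversary holds after the next query. If $t=T$, take the matrix $A_P$ with $P$ as in (3.4). In both cases $A_P$ is determined by the past and lies in the adversary's affine space at time $t$. So the true affine space contains a Frobenius ball of radius $\omega$ whose points are within $(t+1)\omega$ of $A_P$. By (3.3), these points satisfy $\|X-P\|\le2\zeta$, and hence lie in $\mathcal O$.

Every matrix in $\mathcal O$ has Frobenius norm at most $2\sqrt m$. The block therefore falls in this ball with conditional probability at least

$$\mu=\big(\omega/(2\sqrt m)\big)^{m^2}.$$

If it does, it is close at time $t+1$ when $t<T$, and it defeats the output when $t=T$.

By conditional independence, the number of blocks that defeat the output stochastically dominates a binomial variable with parameters $k$ and $\mu^{T+1}$. The method succeeds with probability at most $(1-\mu^{T+1})^k$. Since $\mu$ depends neither on $k$ nor on the method, $T_{\rm ran}(km,\kappa)>T$ for large $k$. □

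**Remark 3.3.** Theorem 3.2 rules out a bounded-cost analogue of Theorem 2.1 in $C[0,1]$. Let $R$ be evaluation at $n\ge2$ equally spaced nodes including the endpoints, and let $E$ be piecewise linear interpolation, so that $RE=I$. If $A$ is $2$-admissible, then $\mathcal A=I+E(A-I)R$ has norm at most $3$, and its inverse $I+E(A^{-1}-I)R$ has norm at most $4$. An application of $\mathcal A$ or its adjoint costs one product, and $R(\mathcal Az-Ey)=ARz-y$.

Hence no fixed number of applications of the operator and its adjoint halves the residual for all such operators on $C[0,1]$, even with randomization. In that space, the operator $G$ of (1.2) cannot be replaced by a number of products depending only on the condition number.
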